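# Does DQN's Limit Determine Its Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of linear DQN describes where its weights go, using a differential inclusion that does not involve the replay parameters. We ask whether the limit of the weights also determines the policy that the algorithm plays. For generic rewards and features, the answer is yes at every limit except the origin, where all greedy regions meet. This exception is common: the origin attracts every run on large random MDPs with negative mean rewards and Gaussian features. Our main result shows that, at the origin, the policy can depend on the replay parameters in an arbitrary way. Take any finite MDP and assign any deterministic policy to each of finitely many buffer sizes. After adding rarely visited states, there is an open set of MDPs and feature matrices on which the weights converge to zero for every buffer size, while each size plays its assigned policy at all but an arbitrarily small fraction of the steps. This holds almost surely and from every initial condition. The same is true of batch sizes.

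## 1 Introduction

Deep Q-Network (DQN) [2] combines Q-learning with $\epsilon$-greedy exploration, experience replay and a target network. Gopalan and Thoppe [1] analyze its linear version by splitting the weight space into cones on which the greedy policy is constant. They join the dynamics on these cones into a Differential Inclusion (DI), and show that bounded runs approach its internally chain transitive sets. The DI does not depend on the buffer length, the target refresh rate or the stepsizes [1, Remark 8]. This suggests that, once the stepsizes vanish, tuning can only choose among the DI's limit sets.

A user, however, wants a policy. A limit inside a greedy cone fixes that policy. At a limit on a boundary, the greedy policy can keep switching, and the frequencies of the competing actions become important. This raises two questions. (1) If two runs have the same limit, must they have the same long-run behavior? (2) If not, how much can the replay parameters change that behavior?

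The answers come from the geometry in [1]. For generic features, the ties at a nonzero weight vector are linearly independent, and the equilibrium equations suffice to determine the action frequencies. But all the cones share an apex. At $\theta=0$, every action is tied in every state, and no perturbation of the features removes this degeneracy.

**Key contributions:** Our results cover both the idealized replay of [1] and a first-in-first-out (FIFO) buffer filled by one trajectory.

1. *Nonzero limits determine behavior.* For almost all rewards and features, there are finitely many possible nonzero limits. Each fixes the long-run state-action frequencies, whatever the hyperparameters (Theorem 1).
2. *Collapse to the origin is common.* On large random MDPs with negative mean rewards and Gaussian features, the weights converge to zero almost surely (a.s.) from every initial condition (Theorem 3).
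3. *At the origin, replay can select any policy.* Every assignment of policies to finitely many buffer sizes, or batch sizes, is realized on an open set of instances (Theorem 4). In these instances, every solution of the DI reaches the origin in finite time.

**Related work:** It has long been known that weights can converge while policies chatter [3, 4]. Recent work proves boundedness of linear Q-learning under smoothed exploration [5, 6]. Other work exhibits missing or multiple projected Bellman fixed points [7, 8], and cycles under logit exploration [9]. These phenomena are visible in the mean dynamics. Ours occurs when the mean dynamics and the limit are the same for all the algorithms being compared.

Buffer size is known to affect learning speed and empirical performance [10, 11]. Ramaswamy and Hüllermeier [12] argue that replay shapes the limiting sampling measure. We know of no earlier theorem in which a fixed buffer size selects the long-run policy under vanishing stepsizes.

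The closest conceptual precedent is in nonsmooth dynamics. There, delay, hysteresis and discretization can select different sliding motions where switching surfaces intersect [13]. Borkar [14] studies a related selection problem for stochastic gradient descent. Our construction uses the familiar outward drift of a discretized rotation, which also appears in the analysis of weight decay [15]. We analyze it by averaging with occupation measures, in the spirit of [16].

## 2 Preliminaries

We first describe the algorithm and then recall its limiting DI.

### 2.1 Linear DQN with Experience Replay

Fix finite sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, a discount $\gamma\in[0,1)$ and an exploration rate $\epsilon\in(0,1)$. An *instance* consists of a kernel $P(s'|s,a)$, rewards $r(s,a)$ and a feature matrix $\Phi$ with rows $\phi(s,a)^T$, where $\phi(s,a)\in\mathbb R^d$. The $\epsilon$-randomization $\pi^\epsilon_{\bar a}$ of a deterministic policy $\bar a$ plays a uniform action with probability $\epsilon$ and follows $\bar a$ otherwise. Greedy ties are broken by a fixed order.

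For a transition $e=(s,a,s')$, let
$$G(e;\theta,\theta')=\phi(s,a)\Big[r(s,a)+\gamma\max_{a'}\phi(s',a')^T\theta'-\phi(s,a)^T\theta\Big].$$
At step $n$, we draw $B$ ages from a distribution $\mu$ on $\{0,\dots,\ell\}$, independently and with fresh randomness. Let $W_{n,k}$ be the fraction of these ages that equal $k$. The update is
$$\theta_{n+1}=\theta_n+\alpha_n\sum_{k=0}^{\ell}W_{n,k}\,G(e_{n-k,k};\theta_n,\theta_n^-).\tag{1}$$
The transitions $e_{n,0},\dots,e_{n,\ell}$ are generated at time $n$ in one of two ways.

- *FIFO replay.* They all equal $(s_n,a_n,s_{n+1})$, the current step of a single trajectory. The action $a_n$ is $\epsilon$-greedy for $\theta_n$.
- *Idealized replay* [1]. They are independent draws from the stationary transition law of the $\epsilon$-greedy policy of $\theta_n$, and $B=1$.

A *replay scheme* is one of these two options together with $(\mu,B)$. The initial weights, state and buffer contents are arbitrary.

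The target weights are either periodic copies, $\theta_n^-=\theta_{T\lfloor n/T\rfloor}$ for a fixed $T\ge1$, or follow the rule of [1]:
$$\theta^-_{n+1}=\theta^-_n+\tau_n\zeta_{n+1}(\theta_n-\theta_n^-).\tag{2}$$
Here the $\zeta_n$ are fresh Bernoulli variables with mean $\Delta>0$. We assume the following throughout.

- $\mathcal B_1$. The state chain under uniformly random actions is irreducible.
- $\mathcal B_2$. We have $\alpha_n>0$, $\sum_n\alpha_n^2<\infty$ and $\sup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\infty$. If (2) is used, then also $\tau_n\in(0,1]$, $\tau_n\to0$, and $\alpha_n/\tau_n$ is eventually non-increasing.

For example, $\alpha_n$ may be any positive multiple of $(n+1)^{-p}$ with $1/2<p\le1$. Assumption $\mathcal B_2$ gives $\alpha_n^{-1}=O(n)$ and $\alpha_{n+1}/\alpha_n\to1$. It also gives $\sum_n\tau_n\zeta_{n+1}=\infty$ a.s. Hence, a.s. on the event that $\theta_n$ converges, $\theta_n^-$ has the same limit.

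### 2.2 The Limiting Differential Inclusion

Let $\operatorname{supp}(\theta)$ be the set of deterministic policies that are greedy for $\theta$ under some tie-breaking. Write $\mathbb E_{p,\bar a}$ for expectation under $s\sim p$, $a\sim\pi^\epsilon_{\bar a}(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Let $d_{\bar a}$ be the stationary state distribution of $\pi^\epsilon_{\bar a}$. In the form given in [1, Lemma 5], the DI is
$$\dot\theta\in h(\theta):=\operatorname{co}\big\{\mathbb E_{d_{\bar a},\bar a}\,G(e;\theta,\theta):\bar a\in\operatorname{supp}(\theta)\big\}.$$
Let $\mathcal P$ be the convex hull of the rows $P(\cdot|s,a)$. It contains every $d_{\bar a}$. Vector norms $|\cdot|$ are Euclidean.

## 3 Key Contributions: When the Limit Determines the Policy

We treat nonzero limits first and the origin afterwards. All proofs are in Section 4.

### 3.1 Limits Other Than the Origin

**Theorem 1.** *Fix $P$ and $d\le|\mathcal S||\mathcal A|$. For Lebesgue-almost every $(\Phi,r)$, there are a finite set $E\subset\mathbb R^d\setminus\{0\}$ and state-action distributions $(D_\theta)_{\theta\in E}$ with the following properties.*

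1. *Every nonzero equilibrium of the DI lies in $E$.*
2. *For every replay scheme, a.s. on the event that $\theta_n$ has a nonzero limit $\theta_*$, we have $\theta_*\in E$, and the empirical distribution of the state-action pairs in $(e_{n,0})_{n\ge0}$ converges to $D_{\theta_*}$.*

In particular, a nonzero limit determines the long-run average reward, even if it is a sliding-mode equilibrium.

### 3.2 Collapse to the Origin

Call an instance *collapsing* if there are constants $c_0>0$ and $\lambda>\lambda'\ge0$ such that
$$\mathbb E_{p,\bar a}\big[r(s,a)\phi(s,a)^T\theta\big]\le-c_0|\theta|,\tag{3}$$
$$\mathbb E_{p,\bar a}\Big[\phi(s,a)^T\theta\,\big(\gamma\max_{a'}\phi(s',a')^T\theta'-\phi(s,a)^T\theta\big)\Big]\le-\lambda|\theta|^2+\lambda'|\theta||\theta'|\tag{4}$$
for all $p\in\mathcal P$, all $\theta,\theta'$ and all $\bar a\in\operatorname{supp}(\theta)$.

**Lemma 2.** *In a collapsing instance, every solution of the DI reaches $0$ in finite time and stays there. For every replay scheme and initial condition, $\theta_n\to0$ and $\theta_n^-\to0$ a.s.*

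**Theorem 3.** *Fix $|\mathcal A|,\gamma,\epsilon$, and numbers $K_0\ge1$ and $\bar r<0$. There is $c_*>0$ for which the following holds. Suppose that $P(s'|s,a)\le K_0/|\mathcal S|$ for all $s,a,s'$, and that $d\le c_*|\mathcal S|$. Let the rewards be independent, with values in $[-1,1]$ and mean $\bar r$. Independently, let $\Phi$ have independent standard Gaussian entries. Then, with probability at least $1-c_*^{-1}e^{-c_*|\mathcal S|}$, the instance $(P,r+\Phi w,\Phi)$ is collapsing for every $|w|\le c_*$.*

With high probability, the kernel condition holds for large MDPs drawn as in [1, Figure 1]. Subtracting $1$ from their rewards leaves the ranking of policies unchanged and gives $\bar r=-1/2$.

The term $\Phi w$ shows that collapse can occur even when the optimal policy is representable. Indeed, if $r$ is constant and $P$ does not depend on the action, the greedy policy of $w$ is optimal for the rewards $r+\Phi w$.

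### 3.3 The Policy Played at the Origin

Define the *index* of a replay scheme by
$$\chi=\frac{1+2\bar k}{1+\nu},\qquad \bar k=\sum_kk\mu_k,\qquad \nu=\begin{cases}(1-\sum_k\mu_k^2)/B&\text{for FIFO replay},\\0&\text{for idealized replay}.\end{cases}$$
Since $0\le\nu\le2(1-\mu_0)\le2\bar k$, we have $1\le\chi\le2\ell+1$.

For uniform sampling from a buffer of size $M=\ell+1$,
$$\chi=M\ \ \text{(idealized)},\qquad \chi=\frac{BM^2}{BM+M-1}\ \ \text{(FIFO)}.\tag{5}$$
Both expressions increase strictly with $M$. The second also increases strictly with $B$ when $M\ge2$.

**Theorem 4 (Main Result).** *Let $\mathcal M_0$ be any finite MDP with state set $\mathcal S_0$ and action set $\mathcal A$. Let $\pi_1,\dots,\pi_m$ be any deterministic policies of $\mathcal M_0$. Fix $m$ replay schemes with distinct indices, and $\eta\in(0,1)$. There are a finite set $\mathcal S\supset\mathcal S_0$ and a nonempty open set of instances on $\mathcal S\times\mathcal A$, with $d=m+2$, each of which has the following properties.*

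1. *At states of $\mathcal S_0$, the rewards and the transition laws (in total variation) are within $\eta$ of those of $\mathcal M_0$. Every transition enters $\mathcal S\setminus\mathcal S_0$ with probability at most $\eta$, and the rewards there lie in $[-2,2]$.*
2. *The instance is collapsing, so $\theta_n\to0$ a.s. under every replay scheme.*
3. *Under the $j$-th scheme, for either target rule, all stepsizes satisfying $\mathcal B_2$ and every initial condition,*
$$\liminf_{N\to\infty}\frac1N\#\{n<N:\text{ the greedy policy of }\theta_n\text{ equals }\pi_j\text{ on }\mathcal S_0\}\ge1-\eta\quad\text{a.s.}$$

**Remark 5.** The set is open jointly in the transition probabilities, rewards and features. Thus no genericity assumption can extend Theorem 1 to the origin.

**Remark 6.** Theorem 4 is consistent with [1, Theorem 6]: the DI has exactly one internally chain transitive set, and the weights converge to it. The greedy policy depends only on the direction of $\theta_n$. That direction is governed by fluctuations of size $\alpha_n$, which the DI discards.

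## 4 Proofs

Section 4.1 proves Theorem 4, Section 4.2 proves Theorems 1 and 3, and Section 4.3 proves the two lemmas. We begin with notation common to all three.

Let $\mathcal F_n$ be generated by $(W_t)_{t<n}$, $(\zeta_t)_{t\le n}$ and the transitions generated before time $n$, with one omission. For FIFO replay, we leave out $s_n$, the end state of the latest transition. Then $\theta_{n-1}$ and $\theta_{n-1}^-$ are $\mathcal F_n$-measurable.

Let $\theta_n[s]$ be the value that $\theta_n$ takes if $s_n=s$. For idealized replay, set $\theta_n[s]=\theta_n$. Let $\bar a_n(s)$ be the greedy action of $\theta_n[s]$ at $s$. We use two facts.

- **(F1)** Given $\mathcal F_n$, each $e_{n,k}$ has the law defining $\mathbb E_{p_n,\bar a_n}$ and is independent of $W_{n+k}$. Here $p_n\in\mathcal P$ is $P(\cdot|s_{n-1},a_{n-1})$ for FIFO replay and $d_{\bar a_n}$ for idealized replay.
- **(F2)** Suppose that $Z_n$ is uniformly bounded and $\mathcal F_{n+t}$-measurable for a fixed $t$. Then the Cesàro averages of $Z_n-\mathbb E[Z_n|\mathcal F_n]$ tend to $0$ a.s. This is the martingale strong law on each residue class modulo $t$.

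We call $\bar a$ *$\varrho$-greedy for $\theta$* if, for every $s$, the action $\bar a(s)$ is a maximizer at $s$ for some weight vector within distance $\varrho$ of $\theta$.

### 4.1 Proof of the Main Result (Theorem 4)

Two coordinates of $\theta_n/\alpha_n$ will rotate under a weak inward drift. A stale tangential update points slightly outward, so the law of the radius depends on $\chi$. The other $m$ coordinates slowly estimate quantiles of a projection of this motion. The original states read their actions from those quantiles.

**Step 1: Constants.** Pad the age distributions with zeros so that all schemes have the same $\ell$. Fix
$$0<q<\min\Big\{\frac{\eta}{2m+2},\ \frac1{8(m+1)^2},\ \frac1{32(\ell+1)^4}\Big\},\qquad c=\frac{2q(1-\epsilon)}\pi.$$
For scheme $j$, put
$$K_j=2+\frac{2(\chi_j-1)c^2}{q},\qquad L_j=\frac{4c}{(1+\nu_j)q}.$$
The $K_j$ are distinct and lie in $[2,3)$. Let $R_j$ have the Gamma density proportional to $R^{K_j-1}e^{-L_jR}$.

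Define $H_0(t)=\frac2\pi\arcsin t$ for $|t|\le1$, and $H_0(t)=\operatorname{sgn}t$ otherwise. Equivalently, $H_0(t)=\mathbb E\operatorname{sgn}(t-\cos U)$ for a uniform angle $U$. Set $H_j(z)=\mathbb EH_0(z/R_j)$. This is an odd, increasing homeomorphism from $[-\infty,\infty]$ onto $[-1,1]$.

**Lemma 7.** *There are $b_1,\dots,b_m\in(0,1)$ such that the vectors $z^{(j)}=(H_j^{-1}(b_i))_{i=1}^m$, $1\le j\le m$, form a basis of $\mathbb R^m$.*

For $s\in\mathcal S_0$, we can therefore choose $v(s,a)\in\mathbb R^m$ with
$$v(s,a)^Tz^{(j)}=\mathbb 1[\pi_j(s)=a]\qquad\text{for all }j.\tag{6}$$
The remaining parameter is a small $\delta>0$. In Section 4.1, constants may depend on the data fixed so far and on a test function. They do not depend on $\delta$, the instance, the stepsizes or the initial condition. Terms written $o(1)$ vanish as $n\to\infty$ with $\delta$ fixed.

**Step 2: The instances.** Set $\kappa=\delta^{3/2}$ and $\beta=\delta^5$. Write $\theta=(x,z)\in\mathbb R^2\times\mathbb R^m$. Let $J$ be rotation by $\pi/2$, and let $\mathbf e_i$ be the standard basis vectors of $\mathbb R^m$. Let $\Omega$ consist of $\lceil1/\beta\rceil$ equally spaced unit vectors in the plane. Put $\sigma(a)=1$ for the first action and $\sigma(a)=-1$ for the others, and let $\bar\sigma$ be the mean of $\sigma$ over $\mathcal A$.

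Add the states $(i,\omega)$ for $0\le i\le m$ and $\omega\in\Omega$. The reference features and rewards are as follows.

| State | Feature of action $a$ | Reward |
|---|---|---|
| $(0,\omega)$ | $(J\omega-\delta\omega,0)+\beta\sigma(a)(\omega,0)$ | $\sigma(a)$ |
| $(i,\omega)$, $i\ge1$ | $(0,\mathbf e_i)+\beta\sigma(a)(\omega,-\mathbf e_i)$ | $\kappa[\sigma(a)-\epsilon\bar\sigma+(1-\epsilon)b_i]$ |
| $s\in\mathcal S_0$ | $\beta(0,v(s,a))$ | as in $\mathcal M_0$ |

Every reference transition row puts mass $q/|\Omega|$ on each new state. From an original state, the remaining mass follows $\mathcal M_0$. From a new state, it is uniform on $\mathcal S_0$.

Let $\mathcal U_\delta$ be the open set of instances whose rewards, feature vectors and transition rows (in $\ell_1$) are all at distance less than $\beta^2$ from the reference ones. For small $\delta$, these instances satisfy $\mathcal B_1$ and part 1 of the theorem.

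**Step 3: Drift and collapse.** Let $\bar a$ be $\varrho$-greedy for $\theta=(x,z)$. Put $z_0=0$, $t=\beta|\theta|+3\varrho$ and $\sigma_{i,\omega}=\sigma(\bar a(i,\omega))$. At $(i,\omega)$, the reference gap between actions of opposite sign is $2\beta(\omega^Tx-z_i)$. Hence
$$\sigma_{i,\omega}=\operatorname{sgn}(\omega^Tx-z_i)\quad\text{whenever }|\omega^Tx-z_i|>t.\tag{7}$$

For $p\in\mathcal P$, let $F=\mathbb E_{p,\bar a}[r\phi]$. Suppose that $x\ne0$, and write $\hat x=x/|x|$. Over $\Omega$, the mean of $\omega$ is zero, and the mean of $\operatorname{sgn}(\omega^Tx)\omega$ is $\frac2\pi\hat x+O(\beta)$. The fraction of $\omega$ with $|\omega^Tx|\le t$ is $O(\beta+t/|x|)$. Therefore
$$F^x=c(J\hat x-\delta\hat x)+O(\beta+t/|x|).\tag{8}$$
For every $x$, we also have
$$F^{z_i}=\kappa q(1-\epsilon)\Big[b_i+\frac1{|\Omega|}\sum_\omega\sigma_{i,\omega}\Big]+O(\beta).\tag{9}$$

By (7), $z_i\sigma_{i,\omega}\le-|z_i|+2|x|+2t$. It follows that
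$$\theta^TF\le-(c\delta-C\kappa)|x|-\kappa q(1-\epsilon)\sum_i(1-b_i)|z_i|+C(\beta|\theta|+\varrho).$$
Since $\beta\ll\kappa\ll\delta$, there is $c_1>0$ such that, for small $\delta$,
$$\theta^TF\le-c_1\kappa|\theta|+C\varrho.\tag{10}$$
Taking $\varrho=0$ gives (3).

Next, the table gives $\mathbb E_{p,\bar a}(\phi^T\theta)^2\ge(q/2-O(\beta))|\theta|^2$. Features have norm at most $2$ at new states and $O(\beta)$ at original states. So the bootstrap term in (4) is at most $(4(m+1)^2q^2+O(\beta))|\theta||\theta'|$. Our choice of $q$ now gives (4). Part 2 follows from Lemma 2.

**Step 4: The rescaled iterates.** Fix a scheme and drop its subscript from $K,L,\chi,\nu$. Let $X_{n,k}$ be the value of $r(s,a)\phi(s,a)$ at $e_{n,k}$. Define
$$\xi_n=\sum_kW_{n,k}X_{n-k,k},\qquad u_{n+1}=\theta_n/\alpha_n+\xi_n,\qquad F_n=\mathbb E[X_{n,0}|\mathcal F_n].$$
Then $u_n$ is $\mathcal F_n$-measurable. Since $\theta_n,\theta_n^-\to0$, the update (1) and $\mathcal B_2$ give, a.s.,
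$$\max_s|\theta_n[s]/\alpha_n-u_n|\to0,\qquad u_{n+1}=u_n+\xi_n+o(1),\qquad u_n/n\to0.\tag{11}$$
In particular, $\bar a_n$ is $o(1)$-greedy for $u_n$. From now on, $(x_n,z_n)$ denotes $u_n$.

Put
$$Y_n=\xi_n\xi_n^T+2\sum_{k=1}^\ell\sum_{i=1}^kW_{n,k}\,\xi_{n-i}X_{n-k,k}^T,\qquad \Xi_n=\mathbb E[Y_{n+2\ell}|\mathcal F_n].$$
Let $\psi$ have bounded derivatives of orders one, two and three. Expand $\psi(u_{n+1})$ about $u_n$. In the term of age $k$, expand $\nabla\psi(u_n)$ about $u_{n-k}$. This gives
$$\begin{aligned}\psi(u_{n+1})-\psi(u_n)={}&\sum_kW_{n,k}\nabla\psi(u_{n-k})^TX_{n-k,k}+\tfrac12\langle\nabla^2\psi(u_{n-2\ell}),Y_n\rangle\\&+O(\|\nabla^3\psi\|_\infty)+o(1).\end{aligned}$$
The Cesàro average of the left side vanishes, because $u_n/n\to0$. By (F1) and (F2), a.s.,
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^N\Big[\nabla\psi(u_n)^TF_n+\tfrac12\langle\nabla^2\psi(u_n),\Xi_n\rangle\Big]\Big|\le C\|\nabla^3\psi\|_\infty.\tag{12}$$

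Apply this to $\psi(u)=\sqrt{\delta^{-8}+|u|^2}$, whose second and third derivatives are $O(\delta^4)$. By (10), the times with $|u_n|>\delta^{-4}$ have upper density $O(\delta^4/\kappa)=O(\delta^{5/2})$. Call all other times *good*. At large good times, (7)–(9) hold for $(u_n,\bar a_n,F_n)$ with $t\le2\delta$.

**Step 5: Second moments.** Let $\Xi_n^{xx}$ be the upper left $2\times2$ block of $\Xi_n$. We claim that, at large good times with $|x_n|\ge\delta^{-1/2}$,
$$\Xi_n^{xx}=(1+\nu)\Big[\frac q2I+(\chi-1)ff^T\Big]+O(\sqrt\delta),\qquad f=cJ\hat x_n.\tag{13}$$

The matrix $Y_{n+2\ell}$ involves only transitions and ages drawn during $[n,n+2\ell]$. For large $n$, the rescaled iterates stay within distance $C$ of $u_n$ on every continuation through this window. By (7), the greedy sign at $(0,\omega)$ then remains $\operatorname{sgn}(\omega^Tx_n)$, except for a fraction $O(\sqrt\delta)$ of the $\omega$.

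Consider a vector that is $0$ with probability $1-q$ and $\varsigma J\omega$ otherwise. Here $\omega$ is uniform on $\Omega$. The sign $\varsigma$ is $\operatorname{sgn}(\omega^Tx_n)$ with probability $1-\epsilon$ (taking $\operatorname{sgn}0=1$), and is the sign of a uniform action otherwise. This vector has mean $f+O(\beta)$ and second moment $\frac q2I$.

Proceeding through the window in time order, we couple the $x$-parts of $X$ at distinct draws with independent copies of this vector, which are also independent of the ages. The coupling fails with probability $O(\sqrt\delta)$ and otherwise has error $O(\delta)$. So it suffices to compute $\mathbb EY^{xx}$ for independent vectors with mean $f$ and covariance $\Sigma=\frac q2I-ff^T$.

The means contribute $(1+2\bar k)ff^T$. For idealized replay, no draw is used twice, and the covariance contributes $\Sigma$. For FIFO replay, the coefficient of $\Sigma$ is
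$$\sum_k\mathbb EW_{n,k}^2+2\sum_k\sum_{i=1}^k\mu_k\mu_{k-i}=\Big(\sum_k\mu_k^2+\nu\Big)+\Big(1-\sum_k\mu_k^2\Big)=1+\nu.$$
In both cases the total is $(1+2\bar k)ff^T+(1+\nu)\Sigma$, which proves (13).

We also need a bound that holds near $x=0$. Expand $\operatorname{tr}Y^{xx}_{n+2\ell}$ into $(\ell+1)^3$ products, counted with multiplicity. Products that use the same draw twice are nonnegative. Those coming from $\xi\xi^T$ have total conditional mean at least $(q-O(\delta))/(\ell+1)$. A product of distinct draws is $O(\beta)$ unless both start at states of the form $(0,\omega)$. Its conditional mean is therefore at most $4q^2+O(\beta)$ in absolute value. By the choice of $q$, for small $\delta$,
$$\operatorname{tr}\Xi_n^{xx}\ge\frac q{2\ell+2}\qquad\text{for all }n\ge1.\tag{14}$$

**Step 6: The law of the radius.** Suppose that part 3 fails in $\mathcal U_\delta$ along a sequence $\delta\to0$. We may assume that it always fails for the same $j$. For each $\delta$, choose an instance, a run and a sample path on which it fails. We require (11) to hold on this path, together with (12) for the function in Step 4 and a countable family of the test functions below. We take that family to be dense, so the limiting identities extend to all the stated test functions.

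Choose a sequence of horizons $N$ along which two things happen: the frequency in part 3 converges to a number below $1-\eta$, and the empirical law of $(\delta|x_n|,\delta z_n)$ converges to a law $\Lambda_\delta$. These laws live on the compact space $[0,\infty]\times[-\infty,\infty]^m$, whose coordinates we call $(R,Z)$. Passing to a subsequence, assume that $\Lambda_\delta\to\Lambda$.

Use (12) with $\psi(x,z)=\Psi(\delta|x|)\varphi(\delta z_i)$, and write $g=\Psi'$. We allow two kinds of smooth test functions:

- (a) $g$ has compact support in $(0,\infty)$, and $\varphi'$ has compact support;
- (b) $\varphi\equiv1$, $g$ is constant near $\infty$, and near $0$ either $g=0$ or $g(R)=R$.

In both cases $\|\nabla^3\psi\|_\infty=O(\delta^3)$. The $z$-parts of all $X_{n,k}$ are $O(\kappa)$, so terms with $z$-derivatives are $O(\delta^{5/2})$. Times that are not good contribute $O(\delta^{7/2})$ to the average.

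Write $R=\delta|x_n|$. At large good times, (8) and $|g(R)|\le C\min(R,1)$ give
$$\nabla_x\psi^TF_n^x=-c\delta^2g(R)\varphi+O(\delta^3).$$
Also,
$$\nabla_x^2\psi=\delta^2\varphi\Big[g'(R)\hat x\hat x^T+\frac{g(R)}R(I-\hat x\hat x^T)\Big].$$
Divide the summand in (12) by $\delta^2(1+\nu)q/4$. When $R\ge\sqrt\delta$, equation (13) turns it into $\varphi\,\mathcal Lg(R)+O(\sqrt\delta)$, where
$$\mathcal Lg=g'+\Big(\frac{K-1}R-L\Big)g=\frac{(wg)'}w,\qquad w(R)=R^{K-1}e^{-LR}.$$
Consequently, whenever $g$ vanishes near $0$,
$$\int\varphi(Z_i)\,\mathcal Lg(R)\,d\Lambda=0.\tag{15}$$

For type (a), this says that the $R$-marginal of $\varphi(Z_i)\Lambda$, divided by $w$, has zero distributional derivative on $(0,\infty)$. That marginal is therefore a multiple of $w(R)\,dR$ on $(0,\infty)$.

To exclude mass at infinity, take $\varphi\equiv1$, with $g=0$ near $0$ and $g=1$ near $\infty$. Since $\int_0^\infty(wg)'\,dR=0$, equation (15) reduces to $L\,\Lambda(R=\infty)=0$.

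To exclude mass at zero, take $\varphi\equiv1$, with $g(R)=R$ near $0$ and $g=0$ near $\infty$. When $R<\sqrt\delta$, we have $\nabla^2_x\psi=\delta^2I$. By (14), the normalized summand is then at least $1/(2\ell+2)-O(\sqrt\delta)$. Moreover, $\mathcal Lg\ge1$ near $0$. For small $R_0>0$, lower semicontinuity thus gives
$$\frac{\Lambda(R\le R_0)}{2\ell+2}+\int_{R>R_0}\mathcal Lg\,d\Lambda\le0.$$
As $R_0\to0$, the integral tends to a multiple of $\int_0^\infty(wg)'\,dR=0$. Hence $\Lambda(R=0)=0$.

We conclude that, under $\Lambda$, the radius $R$ has the law of $R_j$ and is independent of each $Z_i$.

**Step 7: Reading off the policy.** Apply (12) to $\psi=\log\cosh(\delta z_i-z_i^{(j)})$, and divide by $\delta\kappa q(1-\epsilon)$. The Hessian term and the remainder vanish as $\delta\to0$.

At large good times with $|x_n|\ge1$, (7) shows that the average in (9) differs from $-H_0(z_{n,i}/|x_n|)$ by an amount that tends to $0$ with $\delta$, uniformly in $n$. The other times have vanishing frequency, by Step 4 and $\Lambda(R=0)=0$. Passing to the limit and using independence, we obtain
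$$0=\int\tanh(Z_i-z^{(j)}_i)\,[b_i-H_0(Z_i/R)]\,d\Lambda=\int\tanh(Z_i-z_i^{(j)})\,[b_i-H_j(Z_i)]\,d\Lambda.$$
The last integrand is strictly negative unless $Z_i=z_i^{(j)}$. Therefore $Z=z^{(j)}$ holds $\Lambda$-a.s.

Choose $R_1$ with $\mathbb P(R_j<R_1)>1-\eta$. Choose a bounded open neighborhood $O$ of $z^{(j)}$ on which $|v(s,a)^T(Z-z^{(j)})|<1/4$ for all $s\in\mathcal S_0$ and all $a$. For small $\delta$,
$$\Lambda_\delta(R<R_1,\ Z\in O)>1-\eta.$$
At large times when $(\delta|x_n|,\delta z_n)$ lies in this open set, (6) and (11) give
$$\Big|\frac{\delta}{\beta\alpha_n}\phi(s,a)^T\theta_n-\mathbb 1[\pi_j(s)=a]\Big|\le\frac14+O(\beta)+o(1)<\frac12$$
for all $s\in\mathcal S_0$ and all $a$. At those times the greedy policy equals $\pi_j$ on $\mathcal S_0$. Its limiting frequency along the chosen horizons thus exceeds $1-\eta$, a contradiction. Part 3 therefore holds throughout $\mathcal U_\delta$ for all small $\delta$. $\blacksquare$

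### 4.2 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** A *tie pattern* is a family $\mathcal T=(\mathcal T_s)$ of nonempty sets of actions. Put $t=\sum_s(|\mathcal T_s|-1)$. Let $V_{\mathcal T}$ be the subspace of $\theta$ for which $\phi(s,\cdot)^T\theta$ is constant on each $\mathcal T_s$. It is defined by $t$ feature differences, which can be varied independently. Hence, for almost every $\Phi$, the matrix has full column rank and $\dim V_{\mathcal T}=\max(d-t,0)$ for every pattern. Fix such a $\Phi$. The pattern of maximizers of any $\theta\ne0$ then has $t<d$.

Write $D(s)=\sum_aD(s,a)$. Let $\mathcal D_{\mathcal T}$ be the polytope of state-action distributions satisfying
$$D(s')=\sum_{s,a}D(s,a)P(s'|s,a),\qquad D(s,a)\ge\frac{\epsilon}{|\mathcal A|}D(s),$$
with equality in the second condition when $a\notin\mathcal T_s$. By $\mathcal B_1$, each such $D$ is positive and is a rational function of the policy $D(s,a)/D(s)$. That policy has $t$ free parameters. Thus $V_{\mathcal T}\times\mathcal D_{\mathcal T}$ has dimension at most $d$ when $t<d$.

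Let $P_{\mathcal T}$ be the state-action kernel that follows a fixed selection from $\mathcal T$. Regarding $D$ as a diagonal matrix, consider
$$\Phi^TD\,(r+\gamma P_{\mathcal T}\Phi\theta-\Phi\theta)=0,\qquad(\theta,D)\in V_{\mathcal T}\times\mathcal D_{\mathcal T}.\tag{16}$$
If $r$ is replaced by $r+\Phi w$, this becomes
$$w=-(\Phi^TD\Phi)^{-1}\Phi^TD\,(r+\gamma P_{\mathcal T}\Phi\theta-\Phi\theta).$$
The right side is a continuous semialgebraic map from a set of dimension at most $d$ into $\mathbb R^d$. Such a map has finite fibers over all points outside a set of dimension less than $d$, by semialgebraic triviality [18, Section 9.3]. By Fubini's theorem, for almost every $r$, equation (16) has finitely many solutions for every pattern with $t<d$.

Let $E$ be the set of $\theta\neq0$ that solve (16) for their own pattern and some $D$. It is finite. It contains all nonzero equilibria, because $\mathcal D_{\mathcal T}$ is convex. For fixed $\theta\in E$, the solutions $D$ form a finite convex set, hence a single point $D_\theta$.

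Now suppose that $\theta_n\to\theta_*\ne0$, and let $\mathcal T$ be the pattern of $\theta_*$. Summation by parts, applied to $\theta_n-\theta_*$, and $\mathcal B_2$ give
$$\frac1N\sum_{n<N}\frac{\theta_{n+1}-\theta_n}{\alpha_n}\to0.\tag{17}$$
By (F1) and (F2), the empirical law of the replayed transitions, weighted by $W$, differs by $o(1)$ from that of $(e_{n,0})$. Their common limit points have the form $D(s,a)P(s'|s,a)$.

Eventually $\bar a_n(s)\in\mathcal T_s$ for every $s$, so $D$ satisfies the action constraints of $\mathcal D_{\mathcal T}$. It also satisfies the balance equations: consecutive FIFO transitions share a state, and each idealized sampling law is stationary. Finally, (1) and (17) show that $(\theta_*,D)$ solves (16). Hence $\theta_*\in E$ and $D=D_{\theta_*}$. $\blacksquare$

**Proof of Theorem 3.** By linearity and homogeneity, it suffices to consider rows $p$ of $P$ and unit vectors $\theta,\theta'$. Fix a small $\eta>0$. Each event below has exponentially small failure probability in $|\mathcal S|$, provided $d/|\mathcal S|$ is small enough in terms of $\eta$. We use standard Gaussian norm, concentration and net bounds [19].

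First, $\|\Phi\|^2\le C|\mathcal S|$. This implies
$$\sum_{s,a}p(s)(\phi(s,a)^T\vartheta)^2\le C|\vartheta|^2\qquad\text{for all }\vartheta.\tag{18}$$
Let $\bar Q>0$ be the expected maximum of $|\mathcal A|$ independent standard Gaussians. For fixed $p$ and $\theta$, the quantities
$$\sum_sp(s)\max_a\phi(s,a)^T\theta\qquad\text{and}\qquad\frac1{|\mathcal A|}\sum_{s,a}p(s)\phi(s,a)^T\theta$$
have means $\bar Q$ and $0$. They are $\sqrt{K_0/|\mathcal S|}$-Lipschitz in $\Phi$. Each therefore deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2|\mathcal S|/(2K_0)}$. By (18), they are also $C$-Lipschitz in $\theta$. A union bound over the rows and an $\eta$-net of size $(3/\eta)^d$ makes both deviations $O(\eta)$ uniformly.

For $\bar a\in\operatorname{supp}(\theta)$, these bounds, Jensen's inequality and (18) give
$$\mathbb E_{p,\bar a}[\phi^T\theta]=(1-\epsilon)\bar Q+O(\eta),\qquad \mathbb E_{p,\bar a}(\phi^T\theta)^2\ge(1-\epsilon)\bar Q^2-O(\eta),$$
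$$\mathbb E_{p,\bar a}\big[\phi^T\theta\,\max_{a'}\phi(s',a')^T\theta'\big]=(1-\epsilon)\bar Q^2+O(\eta).$$
Since $\gamma<1$, condition (4) holds for small $\eta$.

As in the previous proof, the feature differences defining the ties at any $\theta\neq0$ are a.s. linearly independent. Every policy in $\operatorname{supp}(\theta)$ is therefore the unique greedy policy on some open set. The number of such policies is at most the number of cells cut out by $|\mathcal S||\mathcal A|^2$ hyperplanes, which is at most $(e|\mathcal S||\mathcal A|^2/d)^d$.

Given $\Phi$, the quantity $\mathbb E_{p,\bar a}[(r-\bar r)\phi^T\theta]$ is a sum of independent centered terms. Their squared ranges add up to $O(1/|\mathcal S|)$. Apply Hoeffding's inequality, with a union bound over the rows, these policies and a $1/2$-net. We obtain $|\mathbb E_{p,\bar a}[(r-\bar r)\phi]|\le2\eta$ uniformly. Together with (18), this yields
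$$\mathbb E_{p,\bar a}[(r+\phi^Tw)\phi^T\theta]\le\bar r(1-\epsilon)\bar Q+O(\eta)+C|w|.$$
For small $\eta$ and $|w|$, this proves (3). $\blacksquare$

### 4.3 Proofs of Technical Results (Lemmas 2 and 7)

**Proof of Lemma 2.** Conditions (3) and (4) give $\theta^Tv\le-c_0|\theta|$ for all $v\in h(\theta)$. This proves the claim about the DI.

Put $y_n=|\theta_n|+|\theta_n^-|$. For large $n$, over any window of fixed length ending at $n$, the weights move by at most $C\alpha_n(1+y_n)$. The target weights move by at most $C\alpha_n+o(1)y_n$. These bounds are deterministic.

Let $n'=n-\ell-1$. Replacing $(\theta_n,\theta_n^-)$ by $(\theta_{n'},\theta_{n'}^-)$ in $\theta_n^TG(e_{n-k,k};\theta_n,\theta_n^-)$ thus costs at most $C\alpha_n+o(1)y_n^2$. The replacements are $\mathcal F_{n-k}$-measurable, and $\bar a_{n-k}$ is $C\alpha_n(1+y_{n'})$-greedy for $\theta_{n'}$.

Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\theta_{n'}$ is within $C\alpha_n(1+y_{n'})$ of the cone $\{\vartheta:\bar a_{n-k}\in\operatorname{supp}(\vartheta)\}$. Use (F1), apply (3) and (4) at the nearest point of this cone, and return to time $n$. All errors have the size just stated, so
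$$\mathbb E|\theta_{n+1}|^2\le\mathbb E|\theta_n|^2+\alpha_n\mathbb E\big[-(2\lambda-\lambda')|\theta_n|^2+\lambda'|\theta_n^-|^2+o(1)y_n^2\big]+C\alpha_n^2.$$

Under (2), convexity gives
$$\mathbb E|\theta^-_{n+1}|^2\le(1-\Delta\tau_n)\mathbb E|\theta_n^-|^2+\Delta\tau_n\mathbb E|\theta_n|^2,$$
and we set $V_n=|\theta_n|^2+\lambda\alpha_n|\theta_n^-|^2/(\Delta\tau_n)$. Under periodic copying, $|\theta_n-\theta_n^-|\le C\alpha_n(1+y_n)$, and we set $V_n=|\theta_n|^2$. In either case there is $c'>0$ such that, for large $n$,
$$\mathbb EV_{n+1}\le\mathbb EV_n-c'\alpha_n\mathbb Ey_n^2+C\alpha_n^2.$$
Therefore $\sum_n\alpha_ny_n^2<\infty$ a.s.

On this event, $\liminf_n|\theta_n|=0$ and $|\theta_{n+1}-\theta_n|\to0$. For any $\eta>0$, the steps taken from points with $|\theta_n|\ge\eta$ have total length at most $C_\eta\sum_n\alpha_ny_n^2<\infty$. These three facts give $\limsup_n|\theta_n|\le\eta$. Thus $\theta_n\to0$, and so $\theta_n^-\to0$. $\blacksquare$

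**Proof of Lemma 7.** It suffices to show that the functions $H_j^{-1}$ are linearly independent on $(0,1)$. The rate $L_j$ only rescales $H_j^{-1}$, so we take $L_j=1$.

Let $\rho(t)=tH_0(1/t)-2/\pi$ for $t>0$. This function is negative for $t<2/\pi$, positive for $t>2/\pi$, and $O(\min(1,t^{-2}))$. Moreover,
$$\int_0^\infty\rho(t)\,dt=\frac12-\frac2\pi+\frac2\pi\Big[\frac{t^2}2\arcsin\frac1t+\frac12\sqrt{t^2-1}-t\Big]_1^\infty=0.$$
For $z>0$, the substitution $R=zt$ gives
$$H_j(z)=a_jz+\frac{z^{K_j}}{\Gamma(K_j)}\int_0^\infty\rho(t)\,t^{K_j-2}e^{-zt}\,dt,\qquad a_j=\frac2{\pi(K_j-1)}.$$

If $2<K_j<3$, then as $z\downarrow0$ the integral tends to
$$\int_0^\infty\rho(t)\big[t^{K_j-2}-(2/\pi)^{K_j-2}\big]\,dt>0.$$
Hence $H_j^{-1}(b)=b/a_j-c_j'b^{K_j}+o(b^{K_j})$ as $b\downarrow0$, with $c_j'>0$. If $K_j=2$, the integral equals $\int\rho(t)(e^{-zt}-1)\,dt=O(z\log(1/z))$. Then $H_j^{-1}(b)=b/a_j+O(b^3\log(1/b))$.

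Suppose that a linear combination of the $H_j^{-1}$ vanishes. Its terms of order $b$ must cancel. If some $K_j>2$ had a nonzero coefficient, the smallest such $K_j$ would leave a nonzero term of order $b^{K_j}$. So all those coefficients are zero. At most one $K_j$ equals $2$, and its coefficient must then vanish too. $\blacksquare$

## 5 Illustrations

### 5.1 Collapse with a Determined Policy

Take one state and two actions, with features $1,-1$ and rewards $-1,-2$. For $\epsilon<2/3$, conditions (3) and (4) hold, so $\theta_n\to0$. The argument around (17) forces the action frequencies to satisfy $D_1=2D_2$. Every replay scheme therefore plays the better action two thirds of the time. So collapse does not always create a dependence on replay: here the equilibrium equation already fixes the frequencies.

### 5.2 One More Buffer Slot, from the Best Policy to the Worst

Take any finite MDP, an optimal policy $\pi_1$ and a worst policy $\pi_2$. By (5), FIFO replay with batch size $8$ has index $800/89$ for buffer size $10$, and $484/49$ for buffer size $11$. Theorem 4 gives an open set of instances with four features on which the first buffer plays $\pi_1$ and the second plays $\pi_2$, each at a fraction at least $1-\eta$ of the steps. By part 1 of the theorem, these policies remain within $O(\eta)$ of the best and worst values from the original states. With $m+2$ features, the outcome can alternate between them over the buffer sizes $1,\dots,m$.

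## 6 Discussion and Future Directions

For generic instances, a nonzero limit of linear DQN determines its long-run behavior. At the origin, even global finite-time stability of the DI gives no such guarantee. An algorithm designed through its DI should therefore either exclude collapse or be analyzed at the scale of its stepsize.

The open sets in Theorem 4 are small and use features of very different sizes. For random instances, Theorem 3 proves collapse but does not measure how strongly the policy depends on replay. We also do not claim that schemes with equal indices behave alike in every instance. Finally, a constant feature replaces the common apex by a line on which all actions are tied. Theorem 1 does not cover such structured features, and extending the results to them is a natural next step.
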